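# An Exponential Complexity Barrier for Differentially Private Secure Multiplication with Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the private multiplication of $\mathsf M$ real inputs on $\mathsf N$ nodes, where the sets of nodes that may collude or be erased form arbitrary families. For threshold systems that have just too few nodes for exact multiplication, earlier work determined the least mean square error ${\tt MSE}^*$ attainable with differentially private additive noise and linear decoding. This paper shows that the same value is a complexity barrier in systems that do have enough nodes. For every $\mathsf M\ge2$, we construct a collusion structure that has a linear secret sharing scheme with constant-size shares and admits zero-error multiplication when any one of its sets is erased. With $O(\mathsf N)$ local multiplications the error can approach ${\tt MSE}^*$. Improving on ${\tt MSE}^*$ by even a fraction $2^{-\Omega(\mathsf N)}$ takes $2^{\Omega(\mathsf N)}$ multiplications, for any noise distribution and any precision. If the erased set is known in advance, $O(\mathsf N)$ multiplications give zero error. We also prove an all-or-nothing law for arbitrary structures: any constant-factor improvement on ${\tt MSE}^*$ can be amplified to vanishing error and vanishing leakage at quasi-polynomial cost.

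## I. Introduction

Multiplication of secret-shared values is a basic step of secure multi-party computation. With Shamir's scheme [1], each node multiplies its two shares. The product of the inputs can then be interpolated, in the presence of $\mathsf T$ colluding nodes and $\mathsf E$ erased nodes, when $\mathsf N\ge 2\mathsf T+\mathsf E+1$.

Differential privacy (DP) [2] allows fewer nodes at the price of an approximate answer. Cadambe, Devulapalli, Jeong and Calmon [3] studied $\mathsf T<\mathsf N\le2\mathsf T$ with additive noise and linear decoding. They showed that the optimal mean square error is $\eta^2/(1+{\tt SNR}^*)^2$, where $\eta$ bounds the input power and ${\tt SNR}^*$ depends on the privacy level. Hu and Cadambe [4] attained this error with $\mathsf E$ erasures and $\mathsf A$ adversaries when $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+1$. They later showed that for $\mathsf M$ inputs and $(\mathsf M-1)\mathsf T<\mathsf N\le\mathsf M\mathsf T$, the optimum is ${\tt MSE}^*=\eta^{\mathsf M}/(1+{\tt SNR}^*)^{\mathsf M}$ [5]. In all these results the error is due to a shortage of nodes, and tolerating erasures adds no work at any node.

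When nodes share operators or infrastructure, the sets that can collude or fail are described by a general family rather than a threshold [6]. Exact multiplication of $\mathsf M$ inputs with erasures is then possible whenever no $\mathsf M+1$ sets of the family cover all nodes, but the general constructions have exponential size [7], [8]. It is natural to ask whether the tools of [3]–[5] can reduce this cost, as they reduce the number of nodes. These tools are controlled leakage, approximate recovery, and layers of noise that cancel at arbitrarily fine scales.

We determine how far they go in the worst case. They reach ${\tt MSE}^*$ cheaply whenever one fewer input can be multiplied cheaply. For two inputs, this only requires an erasure-tolerant secret sharing scheme. Our main result is that in general they reach no further. We give systems in which sharing is cheap, multiplication with known erasures is cheap, and zero error with unknown erasures is possible, yet every scheme of subexponential size has error at least $(1-2^{-\Omega(\mathsf N)}){\tt MSE}^*$. We also show that for schemes of quasi-polynomial size, no system has a limiting error strictly between $0$ and ${\tt MSE}^*$.

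*Related works:* Exact, perfectly private multiplication that tolerates erasures is the strong multiplication property of Cramer, Damgård and Maurer [7]. Whether linear schemes can be given this property efficiently is posed as an open problem in [8], [9]. The zero-error case of Theorem 1 answers the real-field version negatively. Our subject is the larger class of leaky, approximate schemes and the exact error at which they become expensive.

The converse builds on Razborov's rank measure [10], Gál's characterization of span programs [11], and the lifting of Nullstellensatz degree to rank by Pitassi and Robere [12]. Jeffery [13] adapted the rank measure to approximate span programs. These are two-party methods, while our problem has $\mathsf M+1$ parties and becomes easy when any two are merged. That such a gap can occur for communication problems was shown in [14]. We therefore use Tao's slice rank [15]. The idea of a function of low slice rank that vanishes on unwanted patterns comes from Naslund and Sawin [16], and our consistency test rests on the expansion behind Goodman's count of monochromatic triangles [17]. The underlying constraints are Tseitin's, whose hardness on expanders is well known [18]. The achievable scheme uses the residual-product estimator of [3], [5]. The noise in Section V follows the geometric approach to DP of [19].

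*Notations:* Sets are calligraphic, families of sets are in Fraktur, and system parameters are sans-serif. We write $[a]=\{1,\dots,a\}$. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\mathsf M$.

## II. System Model and Main Results

This section extends the model of [3]–[5] to general structures and to several multiplications per node, and then states the results.

### A. System Model

The inputs $A_1,\dots,A_{\mathsf M}$ are independent real random variables with $\mathbb E[A_m^2]\le\eta$, where $\eta>0$. A *collusion structure* $\mathfrak T$ is a nonempty family of subsets of $[\mathsf N]$ that is closed under taking subsets. An *erasure structure* $\mathfrak E$ is any nonempty family of subsets of $[\mathsf N]$.

A coding scheme $\mathcal C$ of *size* $\mathsf S$ performs $\mathsf S$ local multiplications. For $t\in[\mathsf S]$, node $\nu(t)$ stores
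$$\tilde A_{m,t}=a_{m,t}A_m+R_{m,t},\qquad m\in[\mathsf M],$$
and outputs $\tilde C_t=\prod_m\tilde A_{m,t}$. The $a_{m,t}$ are constants. The $\mathsf M$ noise vectors $(R_{m,t})_{t\in[\mathsf S]}$ have zero mean and finite variance, and they are independent of one another and of the inputs. Their distributions are otherwise arbitrary.

When the set $\mathcal E\in\mathfrak E$ is erased, the decoder outputs $\sum_t d_t(\mathcal E)\tilde C_t$, where $d_t(\mathcal E)=0$ if $\nu(t)\in\mathcal E$. The coefficients may be arbitrarily large. The decoding error is
$$W_{\mathcal E}=\prod_m A_m-\sum_t d_t(\mathcal E)\tilde C_t .$$

**Definition 1 (Mean square error).** ${\tt MSE}(\mathcal C)$ is the supremum of $\mathbb E[W_{\mathcal E}^2]$ over $\mathcal E\in\mathfrak E$ and all admissible input distributions.

**Definition 2 ($\epsilon$-DP).** A randomized map $F$ on $\mathbb R$ is $\epsilon$-DP if $\mathbb P(F(a)\in\mathcal B)\le e^\epsilon\,\mathbb P(F(a')\in\mathcal B)$ for all Borel sets $\mathcal B$ and all $|a-a'|\le1$. A scheme is $\epsilon$-DP if the map $a\mapsto(a_{m,t}a+R_{m,t})_{t:\nu(t)\in\mathcal T}$ is $\epsilon$-DP for every $m$ and every $\mathcal T\in\mathfrak T$.

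If node $i$ stores $\ell_i$ symbols per input and outputs any number of multilinear forms in them, the scheme has size at most $\sum_i\ell_i^{\mathsf M}$ in this model. Exponential size therefore also means exponential storage.

### B. Main Results

Let $\sigma^*(\epsilon)^2$ be the infimum of the variance of $R$ over all $\epsilon$-DP maps $a\mapsto a+R$. By the closed form in [20], it is positive and continuous for $\epsilon>0$. Put
$${\tt SNR}^*=\frac{\eta}{\sigma^*(\epsilon)^2},\qquad \mathsf D=\frac{\eta}{1+{\tt SNR}^*},\qquad {\tt MSE}^*=\mathsf D^{\mathsf M}.$$

The first theorem is the main result.

**Theorem 1.** *For every $\mathsf M\ge2$ there are a constant $c>0$ and, for infinitely many $\mathsf N$, an explicit collusion structure $\mathfrak T$ on $\mathsf N$ nodes with the following properties for all $\epsilon,\eta,\gamma>0$.*

1. *$\mathfrak T$ is exactly the family of unqualified sets of a linear secret sharing scheme that gives $O(1)$ symbols to each node.*
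2. *If $\mathfrak E=\{\mathcal E\}$ for a single $\mathcal E\in\mathfrak T$, an $\epsilon$-DP scheme of size $O(\mathsf N)$ has zero error.*
3. *If $\mathfrak E=\mathfrak T$, an $\epsilon$-DP scheme of size $2^{O(\mathsf N)}$ has zero error, and one of size $O(\mathsf N)$ has error at most ${\tt MSE}^*+\gamma$. The estimate of the latter scheme can be recovered even if the faulty set returns arbitrary values instead of being erased.*
4. *If $\mathfrak E=\mathfrak T$, every $\epsilon$-DP scheme $\mathcal C$ of size $\mathsf S$ satisfies*
$${\tt MSE}(\mathcal C)\ \ge\ \left(1-4\sqrt{\mathsf S}\;2^{-c\mathsf N}\right)\frac{\eta^{\mathsf M}}{(1+{\tt SNR}^*)^{\mathsf M}} .\tag{1}$$

The proof is in Section IV. The next two theorems hold for every pair $(\mathfrak T,\mathfrak E)$.

**Theorem 2.** *Let $\mathsf M\ge2$, and suppose that a DP scheme of size $\mathsf S_0$ multiplies $\mathsf M-1$ inputs with zero error. Then for all $\epsilon,\eta,\gamma>0$, an $\epsilon$-DP scheme of size $\mathsf M\mathsf S_0$ multiplies $\mathsf M$ inputs with error at most ${\tt MSE}^*+\gamma$.*

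*The same estimate can be recovered when a set $\mathcal E_0$ is erased and an unknown set from a family $\mathfrak A$ returns arbitrary values, provided that $\mathcal E_0\cup\mathcal A\cup\mathcal A'\in\mathfrak E$ for all $\mathcal A,\mathcal A'\in\mathfrak A$.*

The proof is in Section III.

**Theorem 3.** *Suppose that an $\epsilon$-DP scheme of size $\mathsf S$ has error at most $\rho^2\,{\tt MSE}^*$, where $0\le\rho<1$. Then for all $\epsilon',\eta'>0$ and every integer $k\ge1$, there is an $\epsilon'$-DP scheme of size at most $(\mathsf S+1)^k$ whose error on inputs of power at most $\eta'$ is at most*
$$\rho^{2k}\left(\eta'+1700\,\mathsf N/\epsilon'^2\right)^{\mathsf M}.$$

The proof is in Section V. Taking $k=\lceil\log^2\mathsf N\rceil$ and combining with Theorem 2 gives the following law. Here quasi-polynomial means $2^{(\log\mathsf N)^{O(1)}}$.

**Corollary 1.** *Consider a sequence of systems with $\mathsf N\to\infty$ in which $\mathsf M-1$ inputs have zero-error DP schemes of quasi-polynomial size. The infimum of $\limsup_{\mathsf N}{\tt MSE}$ over $\epsilon$-DP schemes of quasi-polynomial size for $\mathsf M$ inputs is either ${\tt MSE}^*$ or $0$. Which case holds does not depend on $\epsilon$ or $\eta$.*

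**Remark 1.** For the structure of Theorem 1, the optimal error stays within a factor $1-4\cdot2^{-c\mathsf N/2}$ of ${\tt MSE}^*$ while the size grows from $O(\mathsf N)$ to $2^{c\mathsf N}$. It is zero at size $2^{O(\mathsf N)}$. Thus the error level in (1) is exact, and the size bound is tight up to the constant in the exponent. By part 2, the whole cost comes from not knowing the erased set when the inputs are shared.

**Remark 2.** For $\mathsf M=2$, the hypothesis of Theorem 2 holds whenever a real linear secret sharing scheme with $\mathsf S_0$ symbols in total is private against $\mathfrak T$ and tolerates $\mathfrak E$. With Shamir's scheme this recovers the condition $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+1$ of [4], using two multiplications per node where [4] uses one.

**Remark 3.** Like the converses in [3], [5], the bound (1) concerns additive noise and linear decoders. Privacy enters its proof only through Lemma 1 below. The bound therefore holds, with $\mathsf D^{\mathsf M}$ as the last factor, under any privacy notion that keeps the linear estimation error of every coalition at least $\mathsf D$.

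## III. Proposed Coding Schemes

We first characterize zero-error schemes, and then use them to prove Theorem 2.

### A. Zero-Error Schemes

Fix an $\epsilon$-DP scheme and zero-mean inputs of variance $\eta$. Let $\mathcal H_m$ be the span of $A_m$ and the $\tilde A_{m,t}$, with inner product $\mathbb E[XY]$.

**Lemma 1.** *For every $m$ and $\mathcal T\in\mathfrak T$ there is $u_m(\mathcal T)\in\mathcal H_m$ such that*
$$\mathbb E[A_m u_m(\mathcal T)]=1,\qquad \mathbb E[u_m(\mathcal T)^2]\le1/\mathsf D,\qquad \mathbb E[\tilde A_{m,t}u_m(\mathcal T)]=0\ \text{ if }\nu(t)\in\mathcal T .$$

*Proof.* Write the projection of $A_m$ onto the span of the shares of $A_m$ held by $\mathcal T$ as $\lambda A_m+R$, where $R$ is a combination of noise variables. If $\lambda\neq0$, then $a\mapsto a+R/\lambda$ is $\epsilon$-DP by post-processing. Hence $\mathbb E[R^2]\ge\lambda^2\sigma^*(\epsilon)^2$ in all cases. The residual $V=(1-\lambda)A_m-R$ then satisfies
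$$\mathbb E[V^2]\ge(1-\lambda)^2\eta+\lambda^2\sigma^*(\epsilon)^2\ge\mathsf D .$$
Take $u_m(\mathcal T)=V/\mathbb E[V^2]$. ∎

Define a function on $\mathfrak T^{\mathsf M}\times\mathfrak E$ by
$$G(\mathcal T_1,\dots,\mathcal T_{\mathsf M},\mathcal E)=\sum_{t=1}^{\mathsf S}d_t(\mathcal E)\prod_{m}\mathbb E[\tilde A_{m,t}u_m(\mathcal T_m)].\tag{2}$$
Its $t$-th term vanishes if any of the $\mathsf M+1$ sets contains $\nu(t)$. By independence,
$$1-G(\mathcal T_1,\dots,\mathcal T_{\mathsf M},\mathcal E)=\mathbb E\Big[W_{\mathcal E}\prod_m u_m(\mathcal T_m)\Big].\tag{3}$$

**Definition 3 (Tiling).** A tiling of size $\mathsf S$ for $\mathsf M$ inputs consists of nodes $\nu(t)$ and real functions $f_{m,t}$ on $\mathfrak T$ and $d_t$ on $\mathfrak E$, for $t\in[\mathsf S]$. The functions with index $t$ must vanish on every set that contains $\nu(t)$, and
$$\sum_t d_t(\mathcal E)\prod_m f_{m,t}(\mathcal T_m)=1\quad\text{on }\mathfrak T^{\mathsf M}\times\mathfrak E .$$

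For example, a linear secret sharing scheme as in Remark 2 gives a tiling for one input. Take $(f_{1,t}(\mathcal T))_t$ to be a sharing of the secret $1$ that is zero on $\mathcal T$, and take $d_t(\mathcal E)$ to be the reconstruction coefficients.

**Proposition 1.** *A zero-error DP scheme of size $\mathsf S$ gives a tiling of size $\mathsf S$. Conversely, a tiling of size $\mathsf S$ gives, for every $\epsilon>0$, an $\epsilon$-DP scheme of size $\mathsf S$ whose output is exact for all values of the inputs and the noise.*

*Proof.* With zero error, (3) gives $G=1$, so (2) is a tiling.

For the converse, split $A_m=\sum_{\mathcal T\in\mathfrak T}X_{m,\mathcal T}$. The pieces with $\mathcal T\ne\emptyset$ are independent Laplace variables of scale $1/\epsilon$, and $X_{m,\emptyset}$ is the remainder. Set $\tilde A_{m,t}=\sum_{\mathcal T}f_{m,t}(\mathcal T)X_{m,\mathcal T}$. Expanding the products and using the tiling identity gives
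$$\sum_t d_t(\mathcal E)\tilde C_t=\sum_{\mathcal T_1,\dots,\mathcal T_{\mathsf M}}\prod_m X_{m,\mathcal T_m}=\prod_m A_m .$$
The shares of a nonempty coalition $\mathcal T$ are combinations of the pieces other than $X_{m,\mathcal T}$. They are therefore functions of $A_m-X_{m,\mathcal T}$ and independent noise, which makes them $\epsilon$-DP. ∎

### B. Coding Scheme and Differential Privacy Analysis

Choose $\epsilon_0<\epsilon$ and independent zero-mean variables $R_m$ of variance $\sigma^2$ such that $a\mapsto a+R_m$ is $\epsilon_0$-DP. By continuity, $\sigma$ can be taken arbitrarily close to $\sigma^*(\epsilon)$. Put
$$\kappa=\frac{\eta}{\eta+\sigma^2},\qquad \hat A_m=\kappa(A_m+R_m),\qquad V_m=A_m-\hat A_m .$$
The scheme computes the telescoping sum
$$\tilde C=\prod_m A_m-\prod_m V_m=\sum_{j=1}^{\mathsf M}\hat A_j\prod_{m<j}V_m\prod_{m>j}A_m .\tag{4}$$

By the hypothesis of Theorem 2 and Proposition 1, there is an exact scheme of size $\mathsf S_0$ for $\mathsf M-1$ inputs that is $\frac{\epsilon-\epsilon_0}{\mathsf M}$-DP. For each $j$, run an independent copy on $V_1,\dots,V_{j-1},A_{j+1},\dots,A_{\mathsf M}$, and insert $\hat A_j$ as an extra factor in each of its local products. The resulting scheme has the form required in Section II-A and has size $\mathsf M\mathsf S_0$.

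The release of $\hat A_m$ is $\epsilon_0$-DP. Given $\hat A_m$, each of the $\mathsf M-1$ copies that shares input $m$ is applied to a known translate of $A_m$. By adaptive composition, the scheme is $\epsilon$-DP.

### C. Accuracy Analysis

For every $\mathcal E\in\mathfrak E$, the decoder obtains (4) exactly. Its mean square error is
$$\prod_m\mathbb E[V_m^2]\le\big((1-\kappa)^2\eta+\kappa^2\sigma^2\big)^{\mathsf M}=\Big(\frac{\eta\sigma^2}{\eta+\sigma^2}\Big)^{\mathsf M}.$$
This is at most ${\tt MSE}^*+\gamma$ when $\sigma$ is close enough to $\sigma^*(\epsilon)$.

### D. Error Correction Methods

Let $\mathcal V$ be the space of output vectors on which all the decoders $d(\mathcal E)$, $\mathcal E\in\mathfrak E$, take the same value. The true output vector lies in $\mathcal V$, with common value $\tilde C$.

The decoder chooses any vector in $\mathcal V$ that agrees with the received values outside $\mathcal E_0\cup\mathcal A'$ for some $\mathcal A'\in\mathfrak A$. It outputs the common value of that vector. If $\mathcal A$ is the true adversarial set, the chosen vector and the true vector agree outside $\mathcal E=\mathcal E_0\cup\mathcal A\cup\mathcal A'$. Then $d(\mathcal E)$ takes the same value on both, so the output is $\tilde C$. We make no claim about the running time of this search. This proves Theorem 2. ∎

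## IV. The Complexity Barrier

This section proves Theorem 1. Put $r=\mathsf M+1\ge3$ and $b=\binom r2$.

The idea is as follows. The $\mathsf M$ coalitions and the erased set act as $r$ parties who must find a node that none of them covers. Each pair of parties jointly encodes an assignment to an unsatisfiable system of constraints. An uncovered node exhibits either a violated constraint or a disagreement between two pairs. Since every variable is also encoded by a pair that excludes any given party, no party can change a variable unnoticed. This is what allows constant-size shares.

### A. The Collusion Structure

Fix constants $w$ and $h>0$ and an explicit infinite family of $w$-regular graphs with edge expansion at least $h$ [21]. This means that every set of $j$ vertices, where $j$ is at most half the number of vertices, has at least $hj$ outgoing edges. Take such a graph with edge set $[n]$, and let $\mathcal K_v$ be the set of edges at vertex $v$.

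Choose signs $\beta_v$ whose product is $-1$. *Constraint $v$* requires an assignment $z\in\{\pm1\}^n$ to satisfy $\prod_{k\in\mathcal K_v}z_k=\beta_v$. Multiplying all the constraints shows that every assignment violates at least one. The following standard lemma says that low-degree tests cannot detect this.

**Lemma 2.** *Let $\delta=h/(4w)$ and $n>w/\delta$. There is a linear functional $\Lambda$ on real functions of $\zeta\in\{\pm1\}^n$ with the following properties, where $\zeta_{\mathcal I}=\prod_{k\in\mathcal I}\zeta_k$.*

1. *$\Lambda(1)=1$, and $|\Lambda(\zeta_{\mathcal I})|\le1$ for all $\mathcal I$.*
2. *If $z\in\{\pm1\}^{\mathcal K_v}$ violates constraint $v$ and $|\mathcal I|\le\delta n$, then $\Lambda\big(\mathbb 1[\zeta|_{\mathcal K_v}=z]\,\zeta_{\mathcal I}\big)=0$.*

*Proof.* See Appendix A. ∎

Fix a constant $q$, a power of $4$, with
$$q^{\delta/r}\ge2^{b+1}.\tag{5}$$
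Let $\mathbf H$ be a $q\times q$ Hadamard matrix whose entries sum to zero. A tensor power of $\mathrm{diag}(1,1,-1,-1)(\mathbf 1\mathbf 1^T-2\mathbf I)$ will do.

Let $\Sigma=[q]^{\mathsf M}$. In a tuple $\alpha=(\alpha_1,\dots,\alpha_r)\in\Sigma^r$, index the entries of $\alpha_j$ by $[r]\setminus\{j\}$. Each pair $i<j$ determines a sign
$$\xi_{ij}(\alpha)=\mathbf H\big(\alpha_i(j),\alpha_j(i)\big).$$
Call $\alpha$ *consistent* if these $b$ signs are equal, and call the common sign its *value*.

There are three kinds of nodes:

- *guard nodes* $g_1,\dots,g_r$;
- a *check node* $(k,\alpha)$ for each $k\in[n]$ and each inconsistent $\alpha$;
- a *constraint node* $(v,(\alpha^k)_{k\in\mathcal K_v})$ for each vertex $v$ and each choice of consistent tuples whose values violate constraint $v$.

Thus $\mathsf N=\Theta(n)$. We fix $c>0$ with $n\ge c\mathsf N$.

For $j\in[r]$, a vertex $v$ and $\pi\in\Sigma^{\mathcal K_v}$, the *block* $\mathcal B_j(v,\pi)$ consists of

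- the check nodes $(k,\alpha)$ with $k\in\mathcal K_v$ and $\alpha_j=\pi_k$, and
- the constraint nodes at $v$ with $\alpha^k_j=\pi_k$ for all $k\in\mathcal K_v$.

**Definition 4.** A set of nodes has *type $j$* if it contains no guard other than $g_j$ and, for every vertex $v$, it is disjoint from some block $\mathcal B_j(v,\pi)$. The structure $\mathfrak T$ consists of all sets that have at least one type.

This family is closed under taking subsets.

### B. Proof of Parts 1–3 of Theorem 1

For part 1, split the secret additively as $y_1+\dots+y_r$. Give $y_j$ to every guard except $g_j$. Independently for each $j$ and $v$, split $y_j$ additively into pieces indexed by $\pi\in\Sigma^{\mathcal K_v}$, and give piece $\pi$ to every node of $\mathcal B_j(v,\pi)$.

A set that does not have type $j$ recovers $y_j$. A set of type $j$ misses a piece of every splitting of $y_j$, so $y_j$ can be changed without changing that set's shares. The unqualified sets are therefore exactly those in $\mathfrak T$. Each node lies in $O(1)$ blocks and so receives $O(1)$ symbols.

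Parts 2 and 3 follow from the next proposition.

**Proposition 2.** *Suppose that $r$ sets from $\mathfrak T$ are held by $\mathsf M$ parties, one of which holds two of the sets. There is a deterministic protocol with $O(n)$ possible transcripts, each of which determines a node outside all $r$ sets.*

*Proof.* The parties first announce a type for each set. If some type $j$ is not announced, then $g_j$ is uncovered.

Otherwise, label the sets $\mathcal U_1,\dots,\mathcal U_r$ by their announced types. For every $v$, the holder of $\mathcal U_j$ fixes $\pi^{j,v}$ such that $\mathcal U_j$ is disjoint from $\mathcal B_j(v,\pi^{j,v})$. Fix an endpoint $v(k)$ of each edge $k$.

Suppose that one party holds $\mathcal U_i$ and $\mathcal U_{i'}$, with $i<i'$. This party can compute the assignment
$$z_k=\xi_{ii'}\big(\pi^{1,v(k)}_k,\dots,\pi^{r,v(k)}_k\big),\qquad k\in[n],$$
because $\xi_{ii'}$ depends only on entries $i$ and $i'$. It announces a constraint $v$ violated by $z$. The parties then announce $\pi^{j,v}_k$ and $\pi^{j,v(k)}_k$ for all $j\in[r]$ and $k\in\mathcal K_v$. There are $O(n)$ transcripts in all.

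For $k\in\mathcal K_v$, let $\mathcal L_k=\prod_{j}\{\pi^{j,v}_k,\pi^{j,v(k)}_k\}$. If some $\alpha\in\mathcal L_k$ is inconsistent, the check node $(k,\alpha)$ is uncovered.

Otherwise every tuple in every $\mathcal L_k$ is consistent. Since $r\ge3$, changing one entry of a tuple leaves the sign of some pair unchanged. All tuples in $\mathcal L_k$ therefore have the same value, namely $z_k$. Hence the tuples $(\pi^{1,v}_k,\dots,\pi^{r,v}_k)$, $k\in\mathcal K_v$, define a constraint node at $v$, and this node is uncovered. ∎

The inputs that lead to a given transcript form a product set, and these product sets partition all inputs. Their indicator functions give a tiling of size $O(\mathsf N)$ in two ways.

- Give one party $\mathcal T_{\mathsf M}$ together with a fixed erased set. This is a tiling for $\mathsf M$ inputs, and Proposition 1 proves part 2.
- Write each set of $\mathfrak E'=\{\mathcal A\cup\mathcal A':\mathcal A,\mathcal A'\in\mathfrak T\}$ as such a union in one fixed way, and give both sets to one party. This is a tiling for $\mathsf M-1$ inputs with erasure structure $\mathfrak E'\supseteq\mathfrak T$. Proposition 1 and Theorem 2 then give the scheme of size $O(\mathsf N)$ in part 3.

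Proposition 2 also shows that no $r$ sets of $\mathfrak T$ cover all nodes. Using one term for each $r$-tuple of sets gives a tiling of size at most $2^{r\mathsf N}$ for $\mathfrak E=\mathfrak T$. This completes part 3.

### C. Two Norm Inequalities

Let $\mathcal X=(\Sigma^n)^r$ and $Q=|\Sigma|^n$. A *slice* is a function on $\mathcal X$ of the form $f(x_j)g(x_{-j})$ for some $j\in[r]$, where $x_{-j}$ denotes the other $r-1$ arguments. The *slice rank* $\mathrm{sr}(Y)$ is the least number of slices that sum to $Y$. It is subadditive. It does not increase when $Y$ is multiplied pointwise by a function of the form $\prod_jf_j(x_j)$.

For a real function $X$ on $\mathcal X$, let $X^{(j)}$ be its matrix of values, with rows indexed by $x_j$ and columns by $x_{-j}$. Put
$$\|X\|_\circ=\max_j\|X^{(j)}\|_{\rm op},\qquad \langle X,Y\rangle=\sum_{x\in\mathcal X}X(x)Y(x).$$

**Lemma 3.** $|\langle Y,X\rangle|\le\sqrt{\mathrm{sr}(Y)}\;\|Y\|_F\,\|X\|_\circ$.

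*Proof.* Take a shortest decomposition of $Y$ into slices. Let $\Pi_j$ act on argument $j$ as the orthogonal projection onto the span of the functions $f(x_j)$ that occur. The $\Pi_j$ commute, and the dimensions of these spans sum to at most $\mathrm{sr}(Y)$.

The orthogonal projection $\Pi=I-\prod_j(I-\Pi_j)$ fixes $Y$ and satisfies $\Pi\preceq\sum_j\Pi_j$. Hence $\langle Y,X\rangle=\langle Y,\Pi X\rangle$, and
$$\|\Pi X\|_F^2\le\sum_j\|\Pi_jX\|_F^2\le\mathrm{sr}(Y)\,\|X\|_\circ^2 .$$
The Cauchy–Schwarz inequality completes the proof. ∎

The decomposition enters this bound only through its length. This is why arbitrarily large decoding coefficients cannot help a scheme.

The second inequality is Schur's classical bound for entrywise products.

**Lemma 4.** *Suppose that for every $j$ we can write $\Delta(x)=\langle p(x_j),p'(x_{-j})\rangle$, with Euclidean vectors satisfying $\max\|p\|\cdot\max\|p'\|\le\rho$. Then the pointwise product satisfies $\|\Delta X\|_\circ\le\rho\|X\|_\circ$ for every $X$.*

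*Proof.* Let $f,g$ be unit vectors, and let $p_l,p'_l$ be the coordinate functions of $p,p'$. Then
$$f^T(\Delta X)^{(j)}g=\sum_l(fp_l)^TX^{(j)}(gp'_l)\le\|X\|_\circ\sum_l\|fp_l\|\,\|gp'_l\|\le\rho\|X\|_\circ ,$$
where the last step is the Cauchy–Schwarz inequality. ∎

### D. The Test Function

For $x_j\in\Sigma^n$, let $\mathcal U_j(x_j)$ contain all nodes except the guards $g_i$ with $i\ne j$ and the blocks $\mathcal B_j(v,x_j|_{\mathcal K_v})$ for all $v$. This set has type $j$. Say that a node is *uncovered at* $x\in\mathcal X$ if it lies in none of $\mathcal U_1(x_1),\dots,\mathcal U_r(x_r)$.

Write $x^k=(x_{1,k},\dots,x_{r,k})$. A guard is never uncovered. A check node $(k,\alpha)$ is uncovered exactly when $x^k=\alpha$. A constraint node $(v,(\alpha^k)_k)$ is uncovered exactly when $x^k=\alpha^k$ for all $k\in\mathcal K_v$.

Let $\mathcal P$ be the set of the $bn$ triples $(k,i,j)$ with $k\in[n]$ and $1\le i<j\le r$. For $\mathcal J\subseteq\mathcal P$, put
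$$\chi_{\mathcal J}(x)=\prod_{(k,i,j)\in\mathcal J}\xi_{ij}(x^k),\qquad \zeta^{\mathcal J}=\prod_{(k,i,j)\in\mathcal J}\zeta_k,\qquad \chi=\chi_{\mathcal P}.$$
The signs $\xi_{ij}(x^k)$ depend on disjoint pairs of entries of $x$, and each has mean zero for uniform $x$. The functions $\chi_{\mathcal J}$ are therefore orthogonal.

Distinct rows of $\chi^{(j)}$ are also orthogonal. Their indices differ in some entry, and summing over the entry paired with it gives zero because $\mathbf H$ is Hadamard. Hence
$$\|\chi\|_\circ=Q^{(r-1)/2}.\tag{6}$$

Define
$$\Psi(x)=\Lambda\Big(\prod_{(k,i,j)\in\mathcal P}\big(1+\zeta_k\,\xi_{ij}(x^k)\big)\Big)=\sum_{\mathcal J\subseteq\mathcal P}\Lambda(\zeta^{\mathcal J})\,\chi_{\mathcal J}(x),\qquad F=\chi\Psi .$$
Orthogonality and part 1 of Lemma 2 give
$$\langle F,\chi\rangle=Q^r,\qquad \|F\|_F\le2^{bn/2}Q^{r/2}.\tag{7}$$

**Proposition 3.** *For every node $\nu$ there is a function $F_\nu$ that equals $F$ wherever $\nu$ is uncovered and satisfies*
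$$\mathrm{sr}(F_\nu)\le2^{bn}q^{-2\delta n/r}Q .$$

*Proof.* For a guard, take $F_\nu=0$.

If a check node $(k,\alpha)$ is uncovered at $x$, then $x^k$ is inconsistent. The product defining $\Psi(x)$ contains the factor $(1+\zeta_k)(1-\zeta_k)=0$, so again $F_\nu=0$ works.

Now let $\nu$ be a constraint node at $v$ with values $z\in\{\pm1\}^{\mathcal K_v}$. Where $\nu$ is uncovered, the factors with $k\in\mathcal K_v$ multiply to $2^{bw}\,\mathbb 1[\zeta|_{\mathcal K_v}=z]$. At those points $F$ equals
$$F_\nu=2^{bw}\sum_{\mathcal J}\Lambda\big(\mathbb 1[\zeta|_{\mathcal K_v}=z]\,\zeta^{\mathcal J}\big)\,\chi_{\mathcal P\setminus\mathcal J},$$
where $\mathcal J$ ranges over sets of triples with $k\notin\mathcal K_v$. The monomial $\zeta^{\mathcal J}$ involves at most $|\mathcal J|$ variables. By part 2 of Lemma 2, only terms with $|\mathcal J|>\delta n$ remain.

Each triple involves two of the $r$ parties, so some party $j$ is involved in at least $2|\mathcal J|/r$ triples of $\mathcal J$. The function $\chi_{\mathcal P\setminus\mathcal J}$ does not depend on the corresponding entries of $x_j$. It is thus a sum of at most $q^{-2\delta n/r}Q$ slices, one for each value of the remaining entries of $x_j$. There are at most $2^{bn}$ sets $\mathcal J$. ∎

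### E. Proof of Part 4 of Theorem 1

Let $\rho=\sqrt{{\tt MSE}(\mathcal C)/{\tt MSE}^*}$. We may assume that $\rho<1$. Regard the function $G$ of (2) as a function on $\mathcal X$ by substituting $\mathcal T_m=\mathcal U_m(x_m)$ for $m\le\mathsf M$ and $\mathcal E=\mathcal U_r(x_r)$. Put $\Delta=1-G$.

*Step 1: a small scheme makes the slice rank of $FG$ small.* The $t$-th term of $G$ has the form $\prod_jf_j(x_j)$ and vanishes unless $\nu(t)$ is uncovered. In its product with $F$, we may therefore replace $F$ by $F_{\nu(t)}$. Proposition 3 gives
$$\mathrm{sr}(FG)\le\mathsf S\,2^{bn}q^{-2\delta n/r}Q.\tag{8}$$

*Step 2: an accurate scheme makes $G$ invertible.* We check that $\Delta$ satisfies the hypothesis of Lemma 4, using (3).

For $j=r$, $\Delta$ is the inner product of $W_{\mathcal E}$ and $\prod_mu_m(\mathcal T_m)$. Their norms are at most $\rho\,\mathsf D^{\mathsf M/2}$ and $\mathsf D^{-\mathsf M/2}$.

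For $j\le\mathsf M$, consider the linear functional
$$u\mapsto\mathbb E\Big[W_{\mathcal E}\,u\prod_{m\ne j}u_m(\mathcal T_m)\Big]$$
on $\mathcal H_j$. It depends only on $x_{-j}$. By the Cauchy–Schwarz inequality and independence, its norm is at most $\rho\,\mathsf D^{1/2}$. Its value at $u_j(\mathcal T_j)$, a vector of norm at most $\mathsf D^{-1/2}$, is $\Delta(x)$.

So the hypothesis holds. In particular $|\Delta|\le\rho$, which gives $0<G<2$ and $1/G=\sum_{l\ge0}\Delta^l$. Lemma 4 and (6) now give
$$\|\chi/G\|_\circ\le\sum_{l\ge0}\rho^l\|\chi\|_\circ=\frac{Q^{(r-1)/2}}{1-\rho}.\tag{9}$$

*Step 3: comparison.* Apply Lemma 3 to $\langle F,\chi\rangle=\langle FG,\chi/G\rangle$. By (7), (8) and (9),
$$Q^r\le\sqrt{\mathsf S\,2^{bn}q^{-2\delta n/r}Q}\;\cdot\;2\cdot2^{bn/2}Q^{r/2}\;\cdot\;\frac{Q^{(r-1)/2}}{1-\rho}.$$
The powers of $Q$ cancel, and (5) gives
$$1-\rho\le2\sqrt{\mathsf S}\;2^{bn}q^{-\delta n/r}\le2\sqrt{\mathsf S}\;2^{-n}.$$
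Since $\rho^2\ge1-2(1-\rho)$ and $n\ge c\mathsf N$, this proves (1) and completes the proof of Theorem 1. ∎

## V. Amplification Below the Barrier

This section proves Theorem 3. We take a tensor power of the error of the given scheme and realize it with fresh noise. The dimension grows exponentially with the power, so we need noise whose variance does not depend on the dimension.

**Lemma 5.** *Let $\mathcal Y$ be a nonempty set of at most $2^{\mathsf N}$ vectors of norm at most $1$ in a Euclidean space, and let $\epsilon'>0$. There is a zero-mean random vector $\mathbf Z$ with $\mathbb E[\mathbf Z\mathbf Z^T]\preceq(1700\,\mathsf N/\epsilon'^2)\mathbf I$ such that $a\mapsto a\mathbf y+\mathbf Z$ is $\epsilon'$-DP for every $\mathbf y\in\mathcal Y$.*

*Proof.* See Appendix B. ∎

### A. Coding Scheme

Use the spaces $\mathcal H_m$ of the given scheme. By independence, the span of products with one factor from each $\mathcal H_m$ is isometric to $\bigotimes_m\mathcal H_m$. Let $\theta=\sqrt{\eta/\mathsf D}\ge1$, and put $\mathbf v_{m,0}=A_m/\sqrt\eta$ and $\mathbf v_{m,t}=\tilde A_{m,t}$ for $t\in[\mathsf S]$. From here on, these are fixed vectors in a Euclidean space.

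For $\tau\in\{0,\dots,\mathsf S\}^k$, let $\mathbf v_{m,\tau}=\mathbf v_{m,\tau_1}\otimes\dots\otimes\mathbf v_{m,\tau_k}$. Let $\mathbf e_m=\mathbf v_{m,0}^{\otimes k}$, which is a unit vector. Expanding $(\eta^{-\mathsf M/2}W_{\mathcal E})^{\otimes k}$ and grouping the factors by input gives a tensor
$$\mathbf W_{\mathcal E}=\bigotimes_m\mathbf e_m-\sum_{\tau\ne0}d_\tau(\mathcal E)\bigotimes_m\mathbf v_{m,\tau},\qquad \|\mathbf W_{\mathcal E}\|\le\rho^k\theta^{-\mathsf Mk}.\tag{10}$$
For $\tau\neq0$, set $\nu(\tau)=\nu(t)$, where $t$ is the first nonzero entry of $\tau$. The coefficient $d_\tau(\mathcal E)$ contains the factor $d_t(\mathcal E)$, so it vanishes when $\nu(\tau)\in\mathcal E$.

Put
$$\mathbf y_m(\mathcal T)=\mathbf e_m-\big(\sqrt\eta\,u_m(\mathcal T)\big)^{\otimes k}.$$
By Lemma 1, this vector is orthogonal to $\mathbf e_m$ and has norm at most $\theta^k$. Apply Lemma 5 in $\mathbf e_m^\perp$ to the vectors $\theta^{-k}\mathbf y_m(\mathcal T)$, $\mathcal T\in\mathfrak T$. Multiply the resulting noise by $\theta^k$ to obtain $\mathbf Z_m$, independently for each $m$.

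The new scheme encodes its input $A'_m$ as $\mathbf X_m=A'_m\mathbf e_m+\mathbf Z_m$. For each $\tau\ne0$, node $\nu(\tau)$ stores and multiplies the numbers $\langle\mathbf X_m,\mathbf v_{m,\tau}\rangle$, $m\in[\mathsf M]$. The decoder uses the coefficients $d_\tau(\mathcal E)$. The size is less than $(\mathsf S+1)^k$.

### B. Differential Privacy and Accuracy Analysis

If $\nu(\tau)\in\mathcal T$, then one factor of $\mathbf v_{m,\tau}$ is orthogonal to $u_m(\mathcal T)$. Thus $\langle\mathbf e_m,\mathbf v_{m,\tau}\rangle=\langle\mathbf y_m(\mathcal T),\mathbf v_{m,\tau}\rangle$. The shares held by $\mathcal T$ are therefore functions of $A'_m\mathbf y_m(\mathcal T)+\mathbf Z_m$, which is $\epsilon'$-DP.

Since $\langle\mathbf X_m,\mathbf e_m\rangle=A'_m$, the decoding error is $\langle\mathbf W_{\mathcal E},\bigotimes_m\mathbf X_m\rangle$. The $\mathbf X_m$ are independent and satisfy
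$$\mathbb E[\mathbf X_m\mathbf X_m^T]\preceq\theta^{2k}\big(\eta'+1700\,\mathsf N/\epsilon'^2\big)\mathbf I .$$
By (10), the mean square error is at most $\rho^{2k}(\eta'+1700\,\mathsf N/\epsilon'^2)^{\mathsf M}$. This proves Theorem 3. ∎

## Appendix A: Proof of Lemma 2

Let $V=2n/w$ be the number of vertices. Call a set $\mathcal I$ of edges *small* if $|\mathcal I|<hV/4=2\delta n$. Delete a small set $\mathcal I$. By expansion, the components with at most $V/2$ vertices contain at most $2|\mathcal I|/h<V/2$ vertices in total. So there is a unique *giant component* with more than $V/2$ vertices. If $\mathcal I'\subseteq\mathcal I$, the giant component for $\mathcal I$ lies inside the one for $\mathcal I'$.

Let $P_v$ be the uniform distribution on assignments that violate constraint $v$ and no other. Such assignments exist because the graph is connected. Flipping the signs along a path from $v$ to $v'$ maps $P_v$ to $P_{v'}$. Hence, for small $\mathcal I$, the marginal of $P_v$ on $\mathcal I$ is the same for all $v$ in the giant component for $\mathcal I$.

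Define $\Lambda(\zeta_{\mathcal I})$ to be the mean of $\zeta_{\mathcal I}$ under this marginal if $\mathcal I$ is small, and $0$ otherwise. Extend $\Lambda$ linearly. Part 1 is immediate. By the nesting of giant components, if $f$ depends only on a small set $\mathcal I$, then $\Lambda(f)=\mathbb E_{P_{v'}}[f]$ for every $v'$ in the giant component for $\mathcal I$.

In part 2, the set $\mathcal I\cup\mathcal K_v$ is small because $\delta n+w<2\delta n$. Deleting it isolates $v$, so any $v'$ in the giant component differs from $v$. Constraint $v$ always holds under $P_{v'}$, so the expectation is zero. ∎

## Appendix B: Proof of Lemma 5

Let $\mathbf g$ be a standard Gaussian vector with density $\varphi$. Vitale's inequality [22] states that for every bounded set $\mathcal K$,
$$\int\sup_{\mathbf y\in\mathcal K}\varphi(\mathbf x-\mathbf y)\,d\mathbf x=\mathbb E\exp\sup_{\mathbf y\in\mathcal K}\Big(\langle\mathbf g,\mathbf y\rangle-\tfrac12\|\mathbf y\|^2\Big)\le\exp\mathbb E\sup_{\mathbf y\in\mathcal K}\langle\mathbf g,\mathbf y\rangle.\tag{11}$$

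Let $\mathcal K$ be the convex hull of the vectors $\pm\mathbf y/\sqrt{\mathsf N}$, $\mathbf y\in\mathcal Y$. Its elements have norm at most $1$, and
$$\mathbb E\sup_{\mathbf y\in\mathcal K}\langle\mathbf g,\mathbf y\rangle\le\sqrt{2\ln(2^{\mathsf N+1})/\mathsf N}\le2 .$$
Define
$$f(\mathbf x)=\sup_{t\ge0,\ \mathbf y\in t\mathcal K}e^{-4t}\varphi(\mathbf x-\mathbf y).$$
This function is even and satisfies $f\ge\varphi$. Since $\mathcal K$ is convex and symmetric,
$$f(\mathbf x+\mathbf y)\le e^{4t}f(\mathbf x)\qquad\text{for all }\mathbf y\in t\mathcal K.\tag{12}$$

Let $\|\mathbf v\|\le1$. We have $e^{\langle\mathbf x,\mathbf v\rangle}\varphi(\mathbf x-\mathbf y)=e^{\langle\mathbf y,\mathbf v\rangle+\|\mathbf v\|^2/2}\varphi(\mathbf x-\mathbf y-\mathbf v)$. Split the range of $t$ into the intervals $[j-1,j]$ and apply (11) to $j\mathcal K$. This gives
$$\int e^{\langle\mathbf x,\mathbf v\rangle}f(\mathbf x)\,d\mathbf x\le\sum_{j\ge1}e^{-4(j-1)}\,e^{j+1/2}\,e^{2j}=\frac{e^{9/2}}{e-1}<53 .$$

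In particular $1\le\int f<\infty$. Let $\mathbf Z_0$ have density $f/\int f$. It has zero mean, and the inequality $a^2\le e^a+e^{-a}$ gives $\mathbb E\langle\mathbf Z_0,\mathbf v\rangle^2\le106$.

Set $\mathbf Z=(4\sqrt{\mathsf N}/\epsilon')\,\mathbf Z_0$. Its covariance is at most $(1696\,\mathsf N/\epsilon'^2)\mathbf I$. A shift of $\mathbf Z$ by $a\mathbf y$, with $|a|\le1$ and $\mathbf y\in\mathcal Y$, is a shift of $\mathbf Z_0$ by an element of $(\epsilon'/4)\mathcal K$. By (12), it changes the density by a factor of at most $e^{\epsilon'}$. ∎

## References

[1] A. Shamir, "How to share a secret," *Commun. ACM*, 1979.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[3] V. R. Cadambe, A. Devulapalli, H. Jeong, and F. P. Calmon, "Differentially private secure multiplication: Hiding information in the rubble of noise," arXiv:2309.16105.

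[4] H. Hu and V. R. Cadambe, "Differentially private secure multiplication with erasures and adversaries," arXiv:2504.21178.

[5] H. Hu and V. R. Cadambe, "Differentially private secure multiplication: Beyond two multiplicands," arXiv:2603.08944.

[6] M. Hirt and U. Maurer, "Player simulation and general adversary structures in perfect multiparty computation," *J. Cryptology*, 2000.

[7] R. Cramer, I. Damgård, and U. Maurer, "General secure multi-party computation from any linear secret-sharing scheme," *EUROCRYPT*, 2000.

[8] Z. Zhang, M. Liu, Y. M. Chee, S. Ling, and H. Wang, "Strongly multiplicative and 3-multiplicative linear secret sharing schemes," *ASIACRYPT*, 2008.

[9] R. Cramer, V. Daza, I. Gracia, J. Jiménez Urroz, G. Leander, J. Martí-Farré, and C. Padró, "On codes, matroids and secure multi-party computation from linear secret sharing schemes," *CRYPTO*, 2005.

[10] A. A. Razborov, "Applications of matrix methods to the theory of lower bounds in computational complexity," *Combinatorica*, 1990.

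[11] A. Gál, "A characterization of span program size and improved lower bounds for monotone span programs," *Comput. Complexity*, 2001.

[12] T. Pitassi and R. Robere, "Lifting Nullstellensatz to monotone span programs over any field," *STOC*, 2018.

[13] S. Jeffery, "Span programs and quantum space complexity," *ITCS*, 2020.

[14] J. Draisma, E. Kushilevitz, and E. Weinreb, "Partition arguments in multiparty communication complexity," *Theoret. Comput. Sci.*, 2011.

[15] T. Tao, "A symmetric formulation of the Croot–Lev–Pach–Ellenberg–Gijswijt capset bound," blog post, 2016.

[16] E. Naslund and W. F. Sawin, "Upper bounds for sunflower-free sets," arXiv:1606.09575.

[17] A. W. Goodman, "On sets of acquaintances and strangers at any party," *Amer. Math. Monthly*, 1959.

[18] D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity," *Theoret. Comput. Sci.*, 2001.

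[19] M. Hardt and K. Talwar, "On the geometry of differential privacy," *STOC*, 2010.

[20] Q. Geng and P. Viswanath, "The optimal noise-adding mechanism in differential privacy," *IEEE Trans. Inf. Theory*, 2016.

[21] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, 2006.

[22] R. A. Vitale, "The Wills functional and Gaussian processes," *Ann. Probab.*, 1996.
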